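\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\jr}{\langle r\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
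\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Transfer maps of static vacuum magnetic fields]
{Static vacuum magnetic fields approximate every symplectic transfer map of a narrow particle beam}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which transformations of a beam of relativistic charged particles can be produced by a time-independent magnetic field whose potential is harmonic and is controlled by its Dirichlet data on a small part of the boundary. The particles obey the exact Lorentz equation in this field. They fill a compact interval of energies and a compact convex set of transverse positions and directions, with any opening half-angle below $90^\circ$. We prove that the whole beam can be guided along any simple track so that its transfer map is $C^k$-close to any given energy-dependent family of symplectic embeddings, provided that the cross section of the beam is scaled down sufficiently, depending on the target and the accuracy. In particular, there are almost perfect magnetostatic lenses for every such opening angle and energy range. The scaling cannot be omitted. The approximation in the maximum norm persists for the coupled Maxwell-Newton-Lorentz system with any number of particles, if the total charge and the initial fields are small.
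\end{abstract}

\maketitle

\textbf{Key words.} Approximate controllability, Lorentz equation, Dirichlet control, charged particle optics, symplectic maps, Abraham model.

\textbf{AMS subject classification.} 93B05, 78A35, 37J11, 35Q61, 31B05

\section{Introduction}

Meyer, Schnepp and Thoma \cite{MST} formulate the steering of a particle beam as a boundary control problem. The control is the Dirichlet datum $u$ of a harmonic potential $\eta$, and the static field $b=\nabla\eta$ is to lead the particles along a given track or to a given end position. They prove existence of optimal controls when the problem is feasible, derive optimality conditions, and compute an example with one particle. Their work leaves open what such controls can achieve. For a beam this is a delicate question. One function of two variables has to serve a five-dimensional family of particles. It cannot be changed in time, and the field that it generates is analytic and cannot be localized.

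The action of a field on a beam is described by the transfer map, which sends position and direction at the entrance to position and direction at the exit. For each energy this map is symplectic. We show that for narrow beams there is no other obstruction. Let a simple track and a smooth family of symplectic embeddings of a compact convex set, indexed by the energy, be given. If the cross section of the beam is small enough compared with the domain, then one control, supported in a prescribed smooth piece of the boundary, keeps all particles near the track and realizes the family up to a prescribed error in $C^k$ (Theorem \ref{thm:main}). The admissible cross section depends on the target and on the error. By scaling, one may equally well keep the beam fixed and enlarge the machine. Neither the angles nor the energy spread have to be small, and neither the equation of motion nor the field equations are approximated.

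Two lines of earlier work are relevant. In charged particle optics, Scherzer \cite{Scherzer36} proved that static round lenses have unavoidable spherical and chromatic aberrations, and Courant \cite{Courant} showed that quadrupoles and solenoids cannot focus achromatically. Higher multipoles circumvent these obstructions order by order. We refer to Scherzer's corrector \cite{Scherzer47}, Brown's second-order achromat \cite{Brown}, the theory of achromats of arbitrary order by Wan and Berz \cite{WanBerz}, and the Lie methods in \cite{Dragt}. These results concern Taylor coefficients at a reference ray and a reference energy. Fixed-field beam lines with a large energy acceptance are designed numerically, see \cite{Machida,Yap}. We are not aware of an earlier theorem which makes all aberrations arbitrarily small on a given range of angles and energies, even when the target is the identity.

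In dynamics and control theory, Turaev \cite{Turaev} and Berger and Turaev \cite{BT} approximate Hamiltonian maps by compositions of shears. Kazandjian, Pozzoli and Sigalotti \cite{KPS} prove small-time approximate controllability of a mechanical system in the group of Hamiltonian diffeomorphisms of $T^*\R^d$; see also \cite{BP}. These are the results closest to ours. In \cite{KPS} the controls depend on time, the kinetic energy is quadratic, and a non-harmonic potential is available. In the parametric version of \cite{BT} the shears may depend on the parameter, whereas our field is the same for all energies. Control results for the Vlasov-Maxwell system \cite{GHK,Weber} use time-dependent sources.

Bracket methods apply to the paraxial approximation of our problem, that is, to the limit of small angles. The main difficulty is to reach this regime. A slowly decreasing solenoid field widens the beam and reduces its angles, but it also distorts the beam, and the distortion grows as the angles decrease. A paraxial corrector for this distortion is accurate only at still smaller angles, so that the argument becomes circular. We break the circle by constructing a field, called a funnel, which makes the angles arbitrarily small while its normalized transfer maps stay in a compact set. It combines the adiabatic invariance of the magnetic moment \cite{Northrop} with the scaling principle of fixed-field alternating-gradient accelerators \cite{Symon}.

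Section \ref{sec:model} describes the model, and Section \ref{sec:problem} states the results. The paraxial equation is analyzed in Section \ref{sec:parax} and related to three-dimensional fields in Section \ref{sec:fields}. Section \ref{sec:funnel} constructs the funnel, and Section \ref{sec:proof} completes the proof. Section \ref{sec:nec} shows that symplecticity and a restriction on the cross section are necessary. Two lemmas from potential theory are proved in the appendix.

\section{The physical model}\label{sec:model}

Let $\Omega\subset\R^3$ be the vacuum chamber and $\Gamma=\partial\Omega$. As in \cite{MST}, a control $u$ generates the external field by
\begin{equation}\label{eq:poisson}
 \Delta\eta_u=0\ \text{ in }\Omega,\qquad \eta_u=u\ \text{ on }\Gamma,\qquad b=\nabla\eta_u .
\end{equation}
A particle with charge $q$, rest mass $m_0$, position $r$ and momentum $p$ has the velocity $v(p)=p/\sqrt{m_0^2+|p|^2/c^2}$. In the external field it obeys
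\begin{equation}\label{eq:lorentz}
 \dot r=v(p),\qquad \dot p=\tfrac qc\,v(p)\times b(r).
\end{equation}
Since $|p|$ is conserved, we label the energy by $\kappa=q/(c|p|)$. With $\tau=p/|p|$ and arc length as the independent variable, \eqref{eq:lorentz} becomes
\begin{equation}\label{eq:ray}
 r'=\tau,\qquad \tau'=\kappa\,\tau\times b(r).
\end{equation}
The solutions are called \emph{rays}. We shall use two symmetries. Dilation by $1/\delta$ maps the rays of a potential $\eta$ to those of $\eta(\delta\,\cdot)$, with the same $\kappa$. A ray of $b$, traversed backwards, is a ray of $-b$.

In a positively oriented orthonormal frame we write $r=(x,z)$ and $b=(b_\perp,b_3)$ in $\C\times\R$, and we identify $\C$ with $\R^2$. For rays with $\tau=(\xi,\sqrt{1-|\xi|^2})$, $|\xi|<1$, equation \eqref{eq:ray} is equivalent to
\begin{equation}\label{eq:z}
 \frac{dx}{dz}=\frac{\xi}{\sqrt{1-|\xi|^2}},\qquad
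 \frac{d\xi}{dz}=i\kappa\Big(b_\perp-b_3\frac{dx}{dz}\Big).
\end{equation}
We set $\omega=d\xi_1\wedge dx_1+d\xi_2\wedge dx_2$ and recall a classical invariance.

\begin{lemma}\label{lem:inv}
Let $\dive b=0$ and $\varrho=1/\kappa$. Let $\cM$ be the map of $(x,\xi,\varrho)$ obtained by following rays from one transversal plane to another, each described in its own frame, and let $\cL$ be the length of the ray. Then
\begin{equation}\label{eq:inv}
 \Theta-\cM^*\Theta=d\cL\wedge d\varrho,\qquad \Theta=d(\varrho\,\xi\cdot dx)+b_3\,dx_1\wedge dx_2 .
\end{equation}
In particular, for fixed $\kappa$ the form $\omega+\kappa b_3\,dx_1\wedge dx_2$ is preserved.
\end{lemma}

\begin{proof}
On each plane, $\Theta$ is the restriction of the closed form $d(\varrho\,\tau\cdot dr)+\iota_b\mathrm{vol}$ in the variables $(r,\tau,\varrho)$. The contraction of this form with the vector field \eqref{eq:ray} is $-d\varrho$. Hence the form is invariant under the flow, and pulling it back by the flow with the variable time $\cL$ adds the term $-d\cL\wedge d\varrho$.
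\end{proof}

The full model of \cite[Sections 2 and 3]{MST} also contains the field $(E,B)$ of the particles. Consider $n$ particles with charges $\rho_jq$, rest masses $\rho_jm_0$ and momenta $\rho_jp_j$, where $\rho_j>0$. Their charge is spread by a radial function $\varphi\ge0$ of class $C^{2,1}$, with integral one and support in the ball of radius $R_\varphi$. The Maxwell-Newton-Lorentz system reads
\begin{equation}\label{eq:mnl}
\begin{gathered}
 \epsilon_0\partial_tE-\mu_0^{-1}\curl B=-q\sum_j\rho_j\,\varphi(\cdot-r_j)\,v(p_j),\qquad \partial_tB+\curl E=0,\\
 \dot r_j=v(p_j),\qquad \dot p_j=q\int_\Omega\varphi(r-r_j)\big[E+\tfrac1c\,v(p_j)\times(B+b)\big]\,dr ,
\end{gathered}
\end{equation}
with perfectly conducting walls and initial fields $(E_0,B_0)\in L^2(\Omega)^6$. Maxwell's equations are understood in the mild sense. Only Corollary \ref{cor:mnl} refers to \eqref{eq:mnl}; all other statements concern \eqref{eq:lorentz}.

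\section{The beam steering problem}\label{sec:problem}

\subsection{Assumptions and notation}

\begin{assumption}[Domain, track and beam]\label{ass}\
\begin{enumerate}
\item $\Omega$ is a bounded, connected Lipschitz domain, and $\Gamma_0\subset\Gamma$ is a nonempty, relatively open, smooth part of its boundary.
\item The track $\gamma:[0,1]\to\Omega$ is a smooth embedding. At $\gamma(0)$ and $\gamma(1)$ we fix positively oriented orthonormal frames whose third axes point along $\gamma'$. The windows $\Sigma_0,\Sigma_1\subset\Omega$ are disjoint closed discs about these points in the planes $z=0$, and they meet the track only in their centers.
\item $I\subset\R\setminus\{0\}$ is a compact interval of positive length. The set $K$ is a compact convex subset of $\cZ=\{(x,\xi)\in\C^2:|\xi|<1\}$ with nonempty interior.
\end{enumerate}
\end{assumption}

\begin{definition}[Symplectic family]
A \emph{symplectic family} on a compact set $K'\subset\R^4$ is a smooth map $\Phi:U\times I\to\R^4$, with $U$ an open neighborhood of $K'$, such that every $\Phi_\kappa=\Phi(\cdot,\kappa)$ is injective and preserves $\omega$.
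\end{definition}

\begin{definition}[Transfer map]
Let $\delta>0$ and a control $u$ be given. To $(x,\xi,\kappa)$ we associate the ray that starts at the point $(\delta x,0)$ of $\Sigma_0$ with direction $(\xi,\sqrt{1-|\xi|^2})$. The ray is \emph{transmitted} if it meets $\Sigma_0\cup\Sigma_1$ again without leaving $\Omega$, and first does so at an interior point $(\delta x^1,0)$ of $\Sigma_1$ with a direction $(\xi^1,\sqrt{1-|\xi^1|^2})$, $|\xi^1|<1$. We then set $\cM^{\delta,u}(x,\xi,\kappa)=(x^1,\xi^1)$.
\end{definition}

Families are composed and inverted at fixed $\kappa$, and their $C^k$-norms include derivatives in $\kappa$. We write $\jr=(1+|r|^2)^{1/2}$. Throughout, $\chi:\R\to[0,1]$ is a fixed smooth function with $\chi=1$ on $(-\infty,\frac13]$ and $\chi=0$ on $[\frac23,\infty)$.

\subsection{Statement of the results}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, let $\Phi$ be a symplectic family on $K$ with values in $\cZ$, and let $k\ge1$ and $\eps>0$. There is $\delta_0>0$ such that for every $\delta\in(0,\delta_0)$ some control $u\in C_c^\infty(\Gamma_0)$ has the following properties.
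\begin{enumerate}
\item[(i)] All rays with data in $K\times I$ are transmitted, and between the windows their distance from the track is less than $\eps$.
\item[(ii)] $\|\cM^{\delta,u}-\Phi\|_{C^k(K\times I)}<\eps$.
\item[(iii)] $\delta|b|<\eps$ at the initial and final points of these rays.
\end{enumerate}
\end{theorem}

Positions in (ii) are measured in units of the beam width $\delta$. Property (iii) says that the field at the windows is negligible on this scale. The choice $\Phi_\kappa(x,\xi)=(mx,\xi/m)$ gives the following statement.

\begin{corollary}[Almost perfect lenses]
Let $m\ge1$, $0<\theta<1$ and $\eps>0$. For all sufficiently small $\delta$ there is a control for which every ray with $|x|\le1$, $|\xi|\le\theta$ and $\kappa\in I$ that leaves the point $\delta x$ of $\Sigma_0$ arrives within distance $\eps\delta$ of the point $m\delta x$ of $\Sigma_1$.
\end{corollary}

Thus the numerical aperture $\theta$, the energy range and the number of resolved image points can be prescribed independently of each other.

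\begin{corollary}[Coupled system]\label{cor:mnl}
Let $u$ be a control from Theorem \ref{thm:main}, where $\eps+R_\varphi<\dist(\gamma,\Gamma)$. There is $\rho_*>0$, independent of $n$, with the following property. Suppose that all particles of a solution of \eqref{eq:mnl} start with data $(x_j,\xi_j,\kappa_j)\in K\times I$ and that $\sum_j\rho_j+\|(E_0,B_0)\|_{L^2}\le\rho_*$. Then each particle stays within distance $\eps$ of the track until it reaches $\Sigma_1$, and its data there differ from $\Phi_{\kappa_j}(x_j,\xi_j)$ by less than $\eps$.
\end{corollary}

\begin{remark}
The proof gives no bounds for $\delta_0$, $\rho_*$ or the size of $u$, and arrival times are not prescribed. Proposition \ref{prop:size} shows that $\delta_0$ cannot be independent of both $\Phi$ and $\eps$. We do not know whether it can be independent of $\eps$ for a given $\Phi$.
\end{remark}

\section{Analysis of the paraxial equation}\label{sec:parax}

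A \emph{multipole profile} of degree $m_*$ is a function
\[
 V(x,s)=\Re\sum_{m=1}^{m_*}g_m(s)\,\bar x^m
\]
with smooth complex coefficients $g_m$. It is harmonic in $x$, and its gradient in $x$ is $\nabla V=\sum_m mg_m\bar x^{m-1}$. The paraxial equation is
\begin{equation}\label{eq:parax}
 x'=y,\qquad y'=-\kappa\nabla V(x,s),\qquad 0\le s\le s_0 .
\end{equation}
Here $y\in\C$ takes the place of $\xi$. Let $\cP^V$ denote the map from $s=0$ to $s=s_0$, where it is defined.

\begin{proposition}\label{prop:parax}
Let $\Psi^0,\Psi^1$ be symplectic families on a compact convex set $K'\subset\R^4$, and let $s_0>0$, $k\in\N$, $\eps>0$. There is a multipole profile $V$, vanishing near $s=0$ and $s=s_0$, such that $\cP^V\circ\Psi^0$ is defined on $K'\times I$ and
\[
 \|\cP^V\circ\Psi^0-\Psi^1\|_{C^k(K'\times I)}<\eps .
\]
\end{proposition}

The proof is a Lie saturation argument in the sense of \cite{Jurdjevic}. Polynomial approximation in a parameter is a device of ensemble control \cite{LK}. The reversal of the drift by a periodic oscillator is used in \cite{KPS}, and Step 5 is the extension principle of \cite{EH} with a parameter.

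\begin{proof}
We work in the Fr\'echet space $C^\infty(\R^4\times I;\R^4)$, in which composition is continuous. For $h\in C^\infty(\R^4\times I)$ let $X_h=(\nabla_yh,-\nabla_xh)$, and let $e^{th}$ be its flow. Put $T=|y|^2/2$ and $U=|x|^2/2$. A \emph{word} is a finite composition of drifts $e^{sT}$, $s\ge0$, and kicks $e^{\kappa V}$, where $V(x)$ is a harmonic polynomial. Its length is the sum of the numbers $s$. Let $\cR_a$ be the closure of the set of words of length at most $a$, and let $\cR=\bigcap_{a>0}\cR_a$. Then $\cR_a\circ\cR_{a'}\subset\cR_{a+a'}$. Hence $\cR$ is a closed semigroup, and it contains every limit of maps $A_n\in\cR_{a_n}$ with $a_n\to0$.

Let $\cC$ be the set of all $h$ for which there are $A_t\in\cR$ with $(A_t-\id)/t\to X_h$ as $t\downarrow0$. Composition and a diagonal argument show that $\cC$ is a closed convex cone. Thus $\cE=\cC\cap(-\cC)$ is a closed subspace. We use three rules.
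\begin{enumerate}
\item[(R1)] If $X_h$ is complete, then $h\in\cC$ if and only if $e^{th}\in\cR$ for all $t\ge0$.
\item[(R2)] If $h\in\cC$ and $G,G^{-1}\in\cR$, then $h\circ G\in\cC$.
\item[(R3)] If $g,h\in\cE$ and $X_g$ is complete, then the derivative $X_gh$ lies in $\cE$.
\end{enumerate}
For (R1), note that $(A_{t/n})^n\to e^{th}$. This is the convergence theorem for consistent one-step methods, applied to the flow and its variational equations. Rule (R2) follows by considering $G^{-1}\circ A_t\circ G$. Rule (R3) follows from (R1) and (R2), because $X_gh=\lim(h\circ e^{tg}-h)/t$. We now show that $\cE$ contains all smooth functions.

\emph{Step 1: Arbitrary dependence on the energy.} By definition $\kappa V\in\cE$ for every harmonic polynomial $V$. Apply the kick $y\mapsto y\pm\mu\kappa(1,0)$, the drift of length $t/\mu$, and the inverse kick. As $\mu\to\infty$ this word tends to $e^{\pm t\kappa y_1}$, so $\kappa y_1\in\cE$. By (R3), $\kappa^{n+1}\partial_{x_1}^nV\in\cE$ for all $n\ge0$. The operator $\partial_{x_1}$ maps the harmonic polynomials onto themselves. Moreover, $\kappa\R[\kappa]$ is dense in $C^\infty(I)$, since $0\notin I$. Therefore
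\begin{equation}\label{eq:fV}
 f(\kappa)V(x)\in\cE\quad\text{for all }f\in C^\infty(I)\text{ and all harmonic polynomials }V.
\end{equation}

\emph{Step 2: Focusing.} Let $V=(x_1^2-x_2^2)/2$, which lies in $\cE$ by \eqref{eq:fV}. A direct computation gives
\[
 e^{-\mu V}\circ e^{t\mu^{-2}T}\circ e^{\mu V}(x,y)=(x,y-tx)+O(1/\mu).
\]
Hence $U\in\cC$.

\emph{Step 3: The drift and its inverse.} The flow of $T/\mu+\mu U$ at time $\pi/2$ is $Y_\mu(x,y)=(y/\mu,-\mu x)$. Trotter's formula gives $Y_\mu\in\cR_{2/\mu}$, and we have $Y_\mu^{-1}=Y_\mu^3$. Thus $e^{tT}=Y_\mu^3\circ e^{t\mu^2U}\circ Y_\mu$ lies in $\cR_{9/\mu}$ for every $\mu$, so $T\in\cC$. The flow of $T+U\in\cC$ is periodic, so $-(T+U)\in\cC$ by (R1). Adding $U$ gives $-T\in\cC$. Consequently $T\in\cE$ and $Y_1^{\pm1}\in\cR$.

\emph{Step 4: All Hamiltonians.} For harmonic polynomials $V,W$, rule (R3) gives $X_{fV}X_WT=f\,\nabla V\cdot\nabla W\in\cE$. These products include $f\Re(g\bar x^mx^n)$ for all $g\in\C$ and $m,n\ge0$. Hence $\cE$ contains $f$ times any polynomial in $x$. We apply (R2) to $f\,(a\cdot x)^n$, first with $Y_1$ and then with the flow of a quadratic form in $x$. This yields $f\,(a\cdot y+Ha\cdot x)^n\in\cE$ for all $a\in\R^2$ and all symmetric matrices $H$. The linear forms that occur here are dense among all linear forms on $\R^4$, and powers of linear forms span all polynomials. Since $\cE$ is closed, $\cE=C^\infty(\R^4\times I)$.

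By (R1) and piecewise constant approximation in time, $\cR$ contains the time-one map of every smooth, compactly supported Hamiltonian $h_t(x,y,\kappa)$. These maps form a group $\mathcal G$.

\emph{Step 5: Extension.} We claim that a symplectic family $\Psi$ on $K'$ agrees near $K'$ with an element of $\mathcal G$. We may assume that $0\in K'$ and that $\Psi$ is defined on a convex neighborhood of $K'$. The maps
\[
 w\mapsto t^{-1}\big(\Psi_\kappa(tw)-\Psi_\kappa(0)\big)+t\Psi_\kappa(0),\qquad 0<t\le1,
\]
extend smoothly to $t=0$ and join $\Psi_\kappa$ to $D\Psi_\kappa(0)$ through symplectic embeddings. Since $I$ is an interval and $\mathrm{Sp}(4,\R)$ is connected, the isotopy can be continued to the identity, smoothly in $\kappa$. The images are simply connected, so the isotopy is generated by Hamiltonians, which we normalize to vanish at the image of $0$. Cutting them off outside a neighborhood of the image of $K'$ proves the claim. We obtain $G\in\mathcal G\subset\cR$ with $G\circ\Psi^0=\Psi^1$ near $K'$.

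\emph{Step 6: Smooth profiles.} Since $T\in\cE$, the map $e^{-s_0T/2}\circ G\circ e^{-s_0T/2}$ lies in $\cR$. Approximate it by a word $A$ of small length $a$. Then $e^{(s_0/2-a)T}\circ A\circ e^{s_0T/2}$ approximates $G$, has length $s_0$, and has its kicks at interior points $s_j$ of $[0,s_0]$. Kicks at the same point combine into one. Replace the kick $e^{\kappa V_j}$ by the profile $-\mu\chi'(\mu(s-s_j))V_j(x)$. In the variable $\mu(s-s_j)$, equation \eqref{eq:parax} reads $x'=y/\mu$, $y'=\kappa\chi'\nabla V_j$. Its map tends to the kick as $\mu\to\infty$, with all derivatives on compact sets.
\end{proof}

\section{Construction of vacuum fields}\label{sec:fields}

We realize profiles by the usual multipole series, see e.g.\ \cite{Dragt}. For smooth coefficients the series need not converge. We therefore truncate it and remove the error by a Newtonian potential. For $N\ge1$, $m\ge0$ and a smooth function $g$ set
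\begin{equation}\label{eq:series}
 \eta_m[g](x,z)=\Re\sum_{n=0}^Nc_{m,n}\,g^{(2n)}(z)\,|x|^{2n}\bar x^m,\qquad c_{m,n}=\frac{(-1)^nm!}{4^nn!\,(n+m)!}.
\end{equation}
Since $\Delta_x(|x|^{2n}\bar x^m)=4n(n+m)|x|^{2n-2}\bar x^m$, we have
\begin{equation}\label{eq:res}
 \Delta\eta_m[g]=\Re\big(c_{m,N}\,g^{(2N+2)}(z)\,|x|^{2N}\bar x^m\big).
\end{equation}
To a multipole profile $V$ we assign $\eta[V]=\sum_m\eta_m[ig_m]$. The terms with $n=0$ give $ib_\perp=-\nabla V$. To a real function $S(z)$, called a \emph{solenoid profile}, we assign $\eta[S]=\eta_0[g]$ with $g'=S$ and $g(0)=0$. Its leading terms are $b_\perp=-S'x/2$ and $b_3=S$.

For $\Lambda\ge1$ we define the stretched profiles
\[
 V^\Lambda(x,z)=\Lambda^{-1}V(\Lambda^{-1/2}x,z/\Lambda),\qquad S^\Lambda(z)=\Lambda^{-1}S(z/\Lambda).
\]
We call $(\hat x,\hat y)=(\Lambda^{-1/2}x,\Lambda^{1/2}\xi)$ the \emph{variables at scale} $\Lambda$. This change of variables preserves $\omega$.

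\begin{lemma}\label{lem:limit}
Let $S$ and $V$ be profiles on a compact interval of $s=z/\Lambda$. Let $N$ be at least the degree of $V$, and let $\eta=\eta[S^\Lambda]+\eta[V^\Lambda]$.
\begin{enumerate}
\item[(a)] For $|x|\le2\Lambda^{2/3}$ and all $\alpha$ we have $|\partial^\alpha\Delta\eta|\le C_\alpha\Lambda^{-N/2-2|\alpha|/3}$.
\item[(b)] For $b=\nabla\eta$, equation \eqref{eq:z} takes the form
\begin{equation}\label{eq:limit}
 \frac{d\hat x}{ds}=\hat y,\qquad \frac{d\hat y}{ds}=-\kappa\nabla V(\hat x,s)-i\kappa\big(\tfrac12S'\hat x+S\hat y\big),
\end{equation}
up to terms that are $O(1/\Lambda)$ on compact sets, together with all derivatives in $(\hat x,\hat y,\kappa)$. An additional field $\tilde b$ contributes $i\kappa\Lambda^{3/2}(\tilde b_\perp-\tilde b_3\,dx/dz)$ to the second equation.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficients of $V^\Lambda$ are $\Lambda^{-1-m/2}g_m(z/\Lambda)$. Hence \eqref{eq:res} is $O(\Lambda^{-3-2N/3+m/6})$ for the multipoles and $O(\Lambda^{-2-2N/3})$ for the solenoid. Each derivative gains at least $\Lambda^{-2/3}$. This proves (a).

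In (b), the leading terms of the fields give \eqref{eq:limit}. Each further term of \eqref{eq:series} carries an additional factor $|\hat x|^2/\Lambda$. The axial field of the multipoles is $O(\Lambda^{-2})$ and is multiplied by $\Lambda^{3/2}dx/dz=O(\Lambda)$. Finally, $|\xi|^2=|\hat y|^2/\Lambda$.
\end{proof}

Let $\cN f=(4\pi|r|)^{-1}*f$, so that $\Delta\cN f=-f$. The next two lemmas are proved in Appendix \ref{app}. The second is a Runge theorem, obtained by the duality argument of Lax \cite{Lax}.

\begin{lemma}\label{lem:newton}
Let $f\in C_c^\infty(\R^3)$ satisfy $|\partial^\alpha f|\le A\jr^{-4-2|\alpha|/3}$ for $|\alpha|\le M$. Then $|\partial^\alpha\nabla\cN f|\le C_MA\jr^{-2-2|\alpha|/3}$ for $|\alpha|\le M$.
\end{lemma}

\begin{lemma}\label{lem:runge}
Let $\cT\Subset\Omega$ be an open set with connected boundary. Every harmonic function on $\cT$ is a limit in $C^\infty(\cT)$ of potentials $\eta_u$ with $u\in C_c^\infty(\Gamma_0)$.
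\end{lemma}

\section{Passage to the paraxial regime}\label{sec:funnel}

The funnel depends on two parameters $\lambda$ and $L$. Later, $\lambda$ will be large but fixed, and $L$ will tend to infinity. Set
\[
 z_0=\lambda^4+\lambda,\qquad \sigma=z-z_0,\qquad \ell=\max\{\lambda,\sigma\},
\]
and let $L\ge2z_0$. The funnel occupies the region $\cF=\{0\le z\le L,\ |x|\le\ell^{2/3}\}$. Smooth perturbations of its field are measured by
\[
 \|\tilde b\|_M=\max_{|\alpha|\le M}\ \sup_{\cF}\ \jr^{7/4+2|\alpha|/3}\,|\partial^\alpha\tilde b| .
\]

\begin{proposition}[Funnel]\label{prop:funnel}
Let $K^*=\{|x|\le R,\ |\xi|\le\theta\}$ with $\theta<1$, and let $0<\beta\le1$ and $k\in\N$. For all sufficiently large $\lambda$ and all $L\ge2z_0$ there is $\eta_F\in C^\infty(\R^3)$, equal to $\beta z$ for $z\le\lambda^3$ and constant near $\{z\ge L\}$, with the following properties.
\begin{enumerate}
\item[(a)] For $|x|\le2\ell^{2/3}$ and all $\alpha$ we have $|\partial^\alpha\Delta\eta_F|\le C_\alpha\ell^{-18-2k-2|\alpha|/3}$, where $C_\alpha$ is independent of $\lambda$ and $L$.
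\item[(b)] Let $b=\nabla\eta_F+\tilde b$ with $\|\tilde b\|_0\le1/\lambda$. Then the solutions of \eqref{eq:z} with data in $K^*\times I$ at $z=0$ exist on $[0,L]$ and satisfy $|x|\le\frac12\ell^{2/3}$.
\item[(c)] Let $F[\tilde b]:K^*\times I\to\R^4$ give their values at $z=L$ in the variables at scale $L$. For every $M$, the norm $\|F[\tilde b]\|_{C^M}$ is bounded in terms of $M$, $\lambda$ and a bound for $\|\tilde b\|_M$, independently of $L$. For two such perturbations,
\[
 \|F[\tilde b]-F[\tilde b']\|_{C^0}\le C\,\|\tilde b-\tilde b'\|_0 ,
\]
where $C$ depends on $\lambda$ and on a bound for $\|\tilde b\|_1$, but not on $L$.
\end{enumerate}
\end{proposition}

The point is the uniformity in $L$. The long part of the funnel consists of sextupoles, whose paraxial force is quadratic in $x$. If $X(z)$ is a paraxial orbit for $\kappa=1$, then $X/\kappa$ is one for general $\kappa$, and the linearization about it does not depend on $\kappa$. We keep this orbit far enough from the axis to make the nonlinear terms integrable in $\log\sigma$, and close enough to do the same for the non-paraxial terms. At the end it returns to a bounded normalized distance.

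To describe the orbit, let $t=\log(\sigma/\lambda)$ and $t_L=\log((L-z_0)/\lambda)$. In this section a dot denotes $d/dt$. Let $\psi_0$ arise from $\min\{t,t_L-t\}$ by a fixed smoothing of the corner within $|t-t_L/2|\le1$. With constants $\nu_0,D_0\ge1$ we define
\begin{equation}\label{eq:DQ}
 \psi=\frac{\sin\nu_0t}{\nu_0}+\frac{\psi_0}{10},\qquad D=D_0e^{\psi},\qquad Q=\ddot\psi+\dot\psi^2-\tfrac14 .
\end{equation}

\begin{lemma}\label{lem:hill}
There are $\nu_0$ and $C_0$, independent of $t_L$, such that the propagator of the real-linear system
\begin{equation}\label{eq:hill}
 \dot w_1=-\tfrac12w_1+w_2,\qquad \dot w_2=\tfrac12w_2+2Q\bar w_1,\qquad w\in\C^2,
\end{equation}
between any two times has norm at most $C_0$.
\end{lemma}

\begin{proof}
The real and imaginary parts of $w_1$ solve $\ddot a=(\frac14+nQ)a$ with $n=2$ and $n=-2$, respectively. Put $h=\dot\psi$. In the variables $(a,\dot a-nha)$ this equation has the traceless matrix
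\[
 A(t)=\begin{pmatrix}nh&1\\(1-n)(\frac14+nh^2)&-nh\end{pmatrix}.
\]
On either side of the corner we have $h=\cos\nu_0t\pm\frac1{10}$. There $A$ has the period $t_0=2\pi/\nu_0$ and is bounded independently of $\nu_0$. Its mean $\bar A$ satisfies
\[
 \det\bar A=\tfrac14(n-1)(2n+1)-\tfrac n{100}>0\qquad\text{for }n=\pm2 .
\]
The monodromy matrix is $P=\id+t_0\bar A+O(t_0^2)$ and has determinant one. Hence
\[
 2-\operatorname{tr}P=\det(P-\id)=t_0^2\det\bar A+O(t_0^3).
\]
We fix $\nu_0$ so large that $|\operatorname{tr}P|<2$ in all four cases. Then all integer powers of $P$ are bounded. This bounds the propagator on each side of the corner, and the interval of length $2$ around the corner contributes a bounded factor.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:funnel}]
We take $\eta_F=\eta[S]+\eta[V]$, with profiles defined below on consecutive intervals. The amplitude $D_0$, the injection profile of Step 2, the truncation order $N$ and finally $\lambda$ are chosen in this order.

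\emph{Step 1: Adiabatic expansion, $0\le z\le\lambda^4$.} Let $V=0$ and
\[
 S(z)=\lambda^{-1}+(\beta-\lambda^{-1})\,\chi(z/\lambda^4)\qquad\text{for }z\le\lambda^4 .
\]
We introduce
\[
 a=\frac{\xi}{\sqrt S},\qquad \zeta=\frac{\xi+i\kappa Sx}{\sqrt S},\qquad \mu=\frac{S'}{2S},\qquad \nu=\frac{\kappa S}{\sqrt{1-|\xi|^2}} .
\]
Initially $|a|,|\zeta|\le R_0$, where $R_0$ depends only on $K^*$, $I$ and $\beta$. Consider the maximal interval on which $|a|,|\zeta|\le R_0+1$ and $|\xi|\le(1+\theta)/2$. There $|x|\le C\lambda^{1/2}$, and \eqref{eq:z} becomes
\begin{equation}\label{eq:adia}
 a'=-i\nu a-\mu\zeta+e,\qquad \zeta'=-\mu a+e .
\end{equation}
The term $e$ collects $\tilde b$ and the higher terms of \eqref{eq:series}, the largest of which is of size $|S''||x|^2$. Thus $|e|\le C\lambda^{1/2}(\lambda^{-7}+|\tilde b|)$ and $\int|e|\,dz\le C\lambda^{-1/2}$. By \eqref{eq:adia}, both $|a|^2$ and $|\zeta|^2$ have the derivative $-2\mu\Re(a\bar\zeta)+O(|e|)$.

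We have $|\mu|\le C\lambda^{-3}$, $|\mu'|\le C\lambda^{-6}$ and $|1/\nu|\le C\lambda$. From $|\xi|^2=S|a|^2$ we get $|\nu'/\nu|\le C(|\mu|+|e|)$. Therefore $|\mu/\nu|\le C\lambda^{-2}$ and $|(\mu/\nu)'|\le C(\lambda^{-5}+\lambda^{-2}|e|)$. Since $(a\bar\zeta)'=-i\nu a\bar\zeta+O(|\mu|+|e|)$, it follows that
\[
 \mu\,a\bar\zeta=\Big(\frac{i\mu}{\nu}\,a\bar\zeta\Big)'+O(\lambda^{-5}+\lambda^{-2}|e|).
\]
The integral of this expression over any subinterval is $O(1/\lambda)$. Hence $|a|^2$ and $|\zeta|^2$ change by $O(\lambda^{-1/2})$ only, and $|\xi|^2\le\beta|a|^2\le\theta^2+O(\lambda^{-1/2})$. For large $\lambda$ the maximal interval is therefore all of $[0,\lambda^4]$. At its end $S=1/\lambda$, so the variables at scale $\lambda$ are $((\zeta-a)/(i\kappa),a)$. They lie in a ball whose radius depends only on $R_0$ and $I$.

\emph{Step 2: Injection, $-\lambda\le\sigma\le\lambda$.} Here we use fixed profiles in $s=\sigma/\lambda\in[-1,1]$, stretched with $\Lambda=\lambda$. On $[-1,0]$ we take the solenoid profile $\chi(s+1)$, and from then on $S=0$. On this interval \eqref{eq:limit} is linear. It maps the ball from Step 1 into a ball about $0$ whose radius $R_1$ depends only on $R_0$ and $I$.

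For $\sigma\ge\lambda$ we shall use the sextupole profile
\begin{equation}\label{eq:channel}
 V=-\tfrac13\,\sigma^{-5/2}\,\chi_L\,\frac QD\,\Re\bar x^3,\qquad \chi_L(t)=\chi\big(1+D_0^2(t-t_L)\big),
\end{equation}
and the reference orbit
\[
 w^*(t,\kappa)=\frac D\kappa\,\big(1,\dot\psi+\tfrac12\big).
\]
Near $\sigma=\lambda$, formula \eqref{eq:channel} is the stretched version of a profile $V_1(x,s)$ that does not depend on $\lambda$ or $L$. The vector $w^*(0,\kappa)$ does not depend on them either.

Proposition \ref{prop:parax} gives a multipole profile on $[0,1]$ whose map differs by less than $\frac12$ from the translation by $w^*(0,\kappa)$ on the ball of radius $R_1$. We add $V_1$, switched on smoothly within an interval before $s=1$ so short that the difference remains less than $1$. This is the injection profile. We then fix $N\ge36+4k$, not smaller than its degree.

On this part $\lambda^{3/2}|\tilde b|\le\lambda^{-6}$. By Lemma \ref{lem:limit}(b), for large $\lambda$ the rays satisfy $|x|\le C\lambda^{1/2}$ here. At $\sigma=\lambda$ their variables at scale $\lambda$ are within distance $R_1+2$ of $w^*(0,\kappa)$.

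\emph{Step 3: The sextupole channel, $0\le t\le t_L$.} We now use the variables $(\hat x,\hat y)=(\sigma^{-1/2}x,\sigma^{1/2}\xi)$ at the running scale $\sigma$. With \eqref{eq:channel}, equation \eqref{eq:z} reads
\begin{equation}\label{eq:run}
 \frac d{dt}\begin{pmatrix}\hat x\\\hat y\end{pmatrix}
 =\begin{pmatrix}-\frac12\hat x+\hat y\\[1mm]\frac12\hat y+\kappa\chi_LQD^{-1}\bar{\hat x}^2\end{pmatrix}+G_2 ,
\end{equation}
where $G_2$ contains $\tilde b$ and all non-paraxial terms. By \eqref{eq:DQ}, $w^*$ solves \eqref{eq:run} with $\chi_L=1$ and $G_2=0$. The deviation $w=(\hat x,\hat y)-w^*$ thus solves \eqref{eq:hill} with the additional right-hand side $G_1+G_2$, where
\[
 G_1=\kappa QD^{-1}\big(0,\ \bar w_1^2+(\chi_L-1)(D/\kappa+\bar w_1)^2\big).
\]

Let $R_2=C_0(R_1+2)+1$ and $D_0\ge R_2$. We estimate $G_1$ and $G_2$ as functions of $(w,\kappa)$ on $\{|w|\le R_2\}\times I$. Up to absolute factors, $D$ equals $D_0\exp(\min\{t,t_L-t\}/10)$. Moreover, $\chi_L\ne1$ only on a final interval of length at most $D_0^{-2}$, on which $D\le CD_0$. Hence
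\begin{equation}\label{eq:G1}
 \int_0^{t_L}\|G_1\|_{C^M}\,dt\le C_M/D_0 ,
\end{equation}
with $C_M$ independent of $D_0$, $N$, $\lambda$ and $L$.

The functions $\hat x,\hat y$ and all their derivatives in $(w,\kappa)$ are $O(D)$, and $D\le CD_0(\sigma/\lambda)^{1/10}$. For large $\lambda$ this gives $D^2\le\sigma$, $|\xi|\le\frac12$ and $|x|\le\frac12\sigma^{2/3}$. It also shows that all derivatives of $x$ in $(w,\kappa)$ are $O(\sigma^{2/3})$. The $j$-th $z$-derivative of the coefficient in \eqref{eq:channel} is $O(\sigma^{-5/2-j}/D)$. The terms of $G_2$ are as follows.
\begin{itemize}
\item The square root in \eqref{eq:z} contributes $\hat y\big((1-|\hat y|^2/\sigma)^{-1/2}-1\big)=O(D^3/\sigma)$.
\item The $n$-th term of \eqref{eq:series}, $n\ge1$, contributes $O(D(D^2/\sigma)^n)$ through $b_\perp$.
\item The $n$-th term, $n\ge0$, contributes $O(D(D^2/\sigma)^{n+1})$ through $b_3$.
\item The perturbation contributes $i\kappa\sigma^{3/2}(\tilde b_\perp-\tilde b_3\,dx/dz)$.
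\end{itemize}
The first three bounds also hold for all derivatives in $(w,\kappa)$. In the last term, the factor $\sigma^{2/3}$ lost by each differentiation is compensated by the weight in $\|\tilde b\|_M$, because $\jr\ge\sigma$. Thus $\|G_2\|_{C^M}\le C(D^3/\sigma+\sigma^{-1/4}\|\tilde b\|_M)$. Since $\sigma=\lambda e^t$,
\begin{equation}\label{eq:G2}
 \int_0^{t_L}\|G_2\|_{C^M}\,dt\le C\big(\lambda^{-1}+\lambda^{-1/4}\|\tilde b\|_M\big),
\end{equation}
where $C$ depends on $M$, $D_0$ and $N$, but not on $\lambda$ or $L$.

We choose $D_0$ so that \eqref{eq:G1} with $M=0$ is at most $1/(3C_0)$. This choice involves only $R_2$, $\nu_0$ and $I$, so it can precede that of the injection profile. We take $\lambda$ so large that \eqref{eq:G2} with $M=0$ obeys the same bound. As long as $|w|\le R_2$, Duhamel's formula and Lemma \ref{lem:hill} give $|w|\le C_0(R_1+2)+\frac23<R_2$. The bound therefore holds on all of $[0,t_L]$, which proves (b).

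\emph{Step 4: Proof of (a) and (c).} In the injection part, (a) is Lemma \ref{lem:limit}(a). In the other two parts it follows in the same way from \eqref{eq:res}, from $S^{(j)}=O(\lambda^{-4j})$, and from the bounds for the coefficient in \eqref{eq:channel}.

On $0\le z\le z_0+\lambda$ the potential does not depend on $L$, and $|\xi|$ stays away from $1$. So the estimates in (c) hold for the values at $t=0$ by the standard theory of ordinary differential equations. In the channel, the linear part \eqref{eq:hill} is independent of $\kappa$. A derivative $w^{(j)}$ of order $j\ge1$ with respect to the initial data and $\kappa$ therefore satisfies
\[
 |w^{(j)}(t)|\le C_0|w^{(j)}(0)|+C\int_0^t\|G_1+G_2\|_{C^j}\,\big(|w^{(j)}|+1\big)\,dt',
\]
where $C$ depends on bounds for the derivatives of lower order. Induction, Gronwall's lemma, \eqref{eq:G1} and \eqref{eq:G2} bound all derivatives independently of $L$. Replacing $\tilde b$ by $\tilde b'$ changes $G_2$ by at most $C\sigma^{-1/4}\|\tilde b-\tilde b'\|_0$, so the Lipschitz estimate follows in the same way. Finally, $w^*(t_L,\cdot)$ is bounded in every $C^M(I)$, because $D(t_L)\le CD_0$, and the scales $L-z_0$ and $L$ differ at most by a factor $2$.
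\end{proof}

\section{Existence of a steering control}\label{sec:proof}

We replace the track by a polygon. On each side the beam passes through a funnel, a paraxial corrector and a reversed funnel, so that it is narrow again at the next vertex.

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to show that every sequence $\delta\to0$ has a subsequence along which the controls exist. We dilate space by $1/\delta$, so that the entering beam has a fixed size.

\emph{Step 1: The tube.} Choose compact convex sets $K\subset K_0\subset K_1\subset K_2\subset K^*\subset\cZ$, each in the interior of the next. We require that $\Phi$ is a symplectic family on $K_1$, that it maps $K_1\times I$ into the interior of $K_2$, and that $K^*=\{|x|\le R,|\xi|\le\theta\}$. Below we fix a small $\beta$, a large $\lambda$ and a small $\vartheta$, in this order and independently of $\delta$.

Take a fine polygon inscribed in $\gamma$ and move its first and last inner vertices onto the tangents at the ends. This gives a simple polygon in $\Omega$, within distance $\eps/2$ of $\gamma$, which meets the windows only at its ends and is perpendicular to them. If it is fine enough, the unit directions $\tau_1,\dots,\tau_J$ of its sides satisfy $|\tau_{j+1}-\tau_j|\le\vartheta$. Each side gets a frame with third axis $\tau_j$; for the first and last sides we use the frames of the windows. Let $O_0,\dots,O_J$ be the vertices after dilation, and let $L$ be one third of the length of the shortest dilated side. Then $L\to\infty$, and side $j$ has length $(2+s_j)L$ with $s_j\ge1$ independent of $\delta$.

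On side $j$ we place an \emph{outgoing} funnel with origin $O_{j-1}$, axis $\tau_j$ and potential $\eta_F$. We also place an \emph{incoming} funnel with origin $O_j$, axis $-\tau_j$ and potential $-\eta_F$. Proposition \ref{prop:funnel} applies to rays that are traced backwards through the latter. The wide ends of the two funnels are joined by a cylinder of length $s_jL$ and the same radius. We add the balls of radius $2\lambda^{2/3}$ about the vertices and call the interior of the union $\cT$. For small $\delta$, the set $\cT$ is a tube bounded by a topological sphere, and $\delta\cT\Subset\Omega$ lies within distance $O(\delta^{1/3})$ of the polygon.

\emph{Step 2: A harmonic potential.} We define $\eta^0$ on $\cT$ by the funnel potentials, by constants on the cylinders, and by the linear continuation on the balls about $O_0$ and $O_J$. On the ball about an inner vertex, with $O_j$ as the origin, we use
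\[
 \beta\big(\tau_{j+1}+\chi(\tau_{j+1}\cdot r)(\tau_j-\tau_{j+1})\big)\cdot r ,
\]
which interpolates between the potentials $\beta\tau_j\cdot r$ and $\beta\tau_{j+1}\cdot r$ of the two funnels. After adjusting additive constants along the tube, $\eta^0$ is smooth.

For each funnel, multiply its Laplacian $\pm\Delta\eta_F$ by a cutoff which equals $1$ for $|x|\le\ell^{2/3}$, vanishes for $|x|\ge2\ell^{2/3}$, and has derivatives $O(\ell^{-2|\alpha|/3})$. Cut off the Laplacian of each interpolation between the radii $2\lambda^{2/3}$ and $3\lambda^{2/3}$. For small $\vartheta$ and $\delta$, each of these functions vanishes on the remaining part of $\cT$. Let $f_j\in C_c^\infty(\R^3)$ be the sum of those which belong to $O_j$. Then
\[
 \eta^1=\eta^0+\sum_j\cN f_j
\]
is harmonic in $\cT$. On a funnel at $O_j$ we write $\pm\nabla\eta^1=\nabla\eta_F+\tilde b$. The field $\tilde b$ has three parts.
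\begin{itemize}
\item The first comes from the Laplacians of the funnels at $O_j$. On their supports $\lambda\le\ell$, $\jr\le C\ell^4$ and $\jr\le C_\lambda\ell$. By Proposition \ref{prop:funnel}(a), Lemma \ref{lem:newton} applies with $A=C\lambda^{-2}$ for $M=k$, and with $A=C_{M,\lambda}$ for every $M$.
\item The second comes from the interpolation at $O_j$ and its Newtonian potential. Its norm $\|\cdot\|_M$ is at most $C_{M,\lambda}\vartheta$.
\item The third comes from the functions $f_i$ with $i\ne j$. They are bounded in $L^1$, and the distance of their supports from the funnel is at least a fixed multiple of $L$. Hence $\partial^\alpha\nabla\cN f_i=O(L^{-2-|\alpha|})$ on the funnel, and the norm $\|\cdot\|_M$ is $O(L^{-1/4})$.
\end{itemize}
We choose $\lambda$ large and then $\vartheta$ small. For small $\delta$ we obtain on all funnels
\begin{equation}\label{eq:pert}
 \|\tilde b\|_k\le\frac1{2\lambda},\qquad \|\tilde b\|_M\le C_M\quad\text{for every }M,
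\end{equation}
with $C_M$ independent of $\delta$. The same estimates apply on the ball of radius $R+1$ about each vertex. There $\nabla\eta^1$ is bounded in every $C^M$, and for large $\lambda$ its $C^k$-norm is at most $2\beta$.

\emph{Step 3: Limits of the funnel maps.} Let $\Pi_j$ be the plane through $O_j$ perpendicular to $\tau_{j+1}$, with the frame of side $j+1$. For $j=J$ we use side $J$ instead. On $\Pi_j$ define
\[
 \cA_j(x,y)=\Big(x,\ y-i\kappa x\int_0^1s\,b_3(sx,0)\,ds\Big),\qquad |x|\le R .
\]
This map pulls $\omega+\kappa b_3\,dx_1\wedge dx_2$ back to $\omega$. We call $(x,y)$ the \emph{canonical data} of the ray with $(x,\xi)=\cA_j(x,y)$. By Step 2,
\begin{equation}\label{eq:gauge}
 \|\cA_j^{\pm1}-\id\|_{C^k}\le C\beta ,
\end{equation}
where $C$ depends only on $R$, $k$ and $I$.

Consider a ray with canonical data in $K_2$ on $\Pi_j$. For $j\ge1$ it crosses the plane through $O_j$ perpendicular to $\tau_j$ transversally, within a distance $O(\vartheta)$. If $\beta$ and $\vartheta$ are small, the ray therefore enters the outgoing funnel at $O_j$ with data in $K^*$, and so does the reversed ray for the incoming funnel. Let $W^+_{j,\delta}$ and $W^-_{j,\delta}$ map the canonical data to the data at the wide ends of these two funnels. In both cases we use the forward direction, the frame of the respective side, and the variables at scale $L$.

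These maps are injective for each $\kappa$. By \eqref{eq:pert} and Proposition \ref{prop:funnel}(c), they are bounded in every $C^M(K_2\times I)$. Along a subsequence they converge with all derivatives to maps $W_j^\pm$. By Lemma \ref{lem:inv}, $W^\pm_{j,\delta}$ pulls $\omega+\kappa Lb_3\,d\hat x_1\wedge d\hat x_2$ back to $\omega$. At the wide ends $Lb_3=O(L^{-3/4})$ by \eqref{eq:pert}, so the limits preserve $\omega$ and are local diffeomorphisms.

The limits are also injective on the interior of $K_2$. Indeed, suppose that two points had the same image. For small $\delta$, the images under $W^\pm_{j,\delta}$ of two disjoint neighborhoods of these points would both contain it, which is impossible.

\emph{Step 4: The correctors.} Put $\Phi^j=\id$ for $j<J$ and $\Phi^J=\Phi$. Both $W_{j-1}^+$ and $W_j^-\circ\Phi^j$ are symplectic families on $K_1$. By Proposition \ref{prop:parax} there is a multipole profile $V_j$ on $[0,s_j]$ such that
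\[
 \cM_j=(W_j^-)^{-1}\circ\cP^{V_j}\circ W_{j-1}^+
\]
is defined on $K_1\times I$ and is as close to $\Phi^j$ in $C^k$ as we wish. We choose the profiles so that all intermediate images of $K_0$ lie in the interior of $K_1$ and
\begin{equation}\label{eq:comp}
 \|\cM_J\circ\dots\circ\cM_1-\Phi\|_{C^k(K_0\times I)}<\beta .
\end{equation}
The profiles $V_j$ do not depend on $\delta$.

On the $j$-th cylinder we add $\eta[V_j^L]$ to $\eta^1$, with a truncation order $N'$ not smaller than the degrees of the $V_j$. On all of $\cT$ we add the Newtonian potential of its Laplacian, cut off between $|x|=L^{2/3}$ and $|x|=2L^{2/3}$. The result $\eta^2$ is harmonic in $\cT$. By Lemma \ref{lem:limit}(a), the new sources are $O(L^{-N'/2})$ with all derivatives, and their supports have diameter $O(L)$. Their fields are thus $O(L^{1-N'/2})$ in every $C^M(\R^3)$. We take $N'\ge2k+10$. Then these fields tend to zero in $\|\cdot\|_{k+1}$ on the funnels, and their contribution in Lemma \ref{lem:limit}(b) tends to zero in $C^k$.

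Repeat the definitions of Step 3 with $\eta^2$ in place of $\eta^1$. The bound \eqref{eq:gauge} persists. By Proposition \ref{prop:funnel}(c), the new funnel maps are bounded in $C^{k+1}$ and differ from the old ones by $o(1)$ in $C^0$. Hence they converge to $W_j^\pm$ in $C^k$. Their inverses converge in $C^k$ on compact subsets of the image of the interior of $K_2$.

On the cylinders, Lemma \ref{lem:newton} gives $\partial^\alpha\nabla\cN f_i=O(L^{-2-2|\alpha|/3})$ for all $i$. These fields therefore contribute $O(L^{-1/2})$ in Lemma \ref{lem:limit}(b), with all derivatives. It follows that the map through the $j$-th cylinder, in the variables at scale $L$, converges to $\cP^{V_j}$ in $C^k$ on compact subsets of its domain. The rays satisfy $|x|=O(L^{1/2})$ there, and so they remain in $\cT$.

Thus the map of the canonical data from $\Pi_0$ to $\Pi_J$ converges to $\cM_J\circ\dots\circ\cM_1$ in $C^k(K_0\times I)$. The transfer map arises from it by composition with $\cA_0^{-1}$ and $\cA_J$. By \eqref{eq:gauge} and \eqref{eq:comp}, for small $\beta$ it is defined on $K\times I$ and differs from $\Phi$ by at most $C\beta$ in $C^k$. Here $C$ depends only on $\Phi$, $k$, $I$ and the sets of Step 1. We fix $\beta$ at the outset so that $C\beta<\eps$ and $3\beta<\eps$. The rays advance monotonically along the first and the last side, and the remaining part of the tube does not meet the windows. Hence they are transmitted, and (i)--(iii) hold for the potential $\eta^2(\cdot/\delta)$ on $\delta\cT$.

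\emph{Step 5: The boundary control.} Fix $\delta$. The rays under consideration fill a compact subset of $\delta\cT$. Properties (i)--(iii) are stable under changes of the potential that are small in $C^{k+2}$ near this set. Lemma \ref{lem:runge} therefore provides $u\in C_c^\infty(\Gamma_0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mnl}]
By compactness, all solutions of \eqref{eq:lorentz} with data in $K\times I$ cross $\Sigma_1$ before some time $t_*$. The components of $b$ are harmonic and $\varphi$ is radial. By the mean value property, $\int\varphi(r-r_j)b(r)\,dr=b(r_j)$ whenever $\dist(r_j,\Gamma)>R_\varphi$.

Whatever the trajectories are, the current in \eqref{eq:mnl} has $L^2$-norm at most $|q|c\|\varphi\|_{L^2}\sum_j\rho_j$. The energy estimate for Maxwell's equations gives $\|(E,B)(t)\|_{L^2}\le C\rho_*$ on $[0,t_*]$. Near the track, each particle thus solves \eqref{eq:lorentz} with an additional force of size at most $C\rho_*$, where $C$ does not depend on $n$. The inequalities in (i) and (ii) are strict on a compact set of data, and the windows are crossed transversally. The assertion follows from Gronwall's lemma if $\rho_*$ is small.
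\end{proof}

\section{Necessary conditions}\label{sec:nec}

We first show that the class of targets in Theorem \ref{thm:main} is the right one.

\begin{proposition}
Let $\Phi\in C^1(K\times I;\cZ)$. Suppose that for every $\eps>0$ there are $\delta>0$ and a control satisfying \textup{(i)--(iii)} with $k=1$. Then every $\Phi_\kappa$ preserves $\omega$ and is injective on the interior of $K$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:inv}, the transfer map preserves $\omega+\kappa\delta b_3\,dx_1\wedge dx_2$. In view of (iii), the limit preserves $\omega$. The transfer maps are injective, since a transmitted ray can be traced back to its last intersection with $\Sigma_0$. Injectivity passes to the limit as in Step 3 above.
\end{proof}

The restriction on the width of the beam cannot be removed, even for targets that map $K$ onto itself. The reason is that the dependence of the transfer map on the energy determines the differences of path lengths, cf.\ \cite{Carey}, while Liouville's theorem bounds the mean path length.

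\begin{proposition}\label{prop:size}
Let $K=\{|x|\le1,|\xi|\le\frac12\}$, $I\subset(0,\infty)$, $M>0$, and $\Phi_\kappa(x,\xi)=e^{iM\log\kappa}(x,\xi)$. There is $\eps>0$, depending only on $M$ and $I$, such that \textup{(i)--(iii)} with $k=1$ imply
\[
 \delta^3\le\frac{64\,|\Omega|}{\pi M}.
\]
\end{proposition}

\begin{proof}
We dilate by $1/\delta$ and use $\varrho=1/\kappa$. The map $\Phi$ pulls $\varrho\,\xi\cdot dx$ back to $\varrho\,\xi\cdot dx-M(\xi\cdot ix)\,d\varrho$. By \eqref{eq:inv}, (ii) and (iii), the length of the rays satisfies
\[
 d\cL\wedge d\varrho=M\,d(\xi\cdot ix)\wedge d\varrho+O(\eps).
\]
For fixed $\kappa$, the function $\cL-M\,\xi\cdot ix$ is therefore constant on $K$ up to $O(\eps)$. Now $\cL\ge0$, while $\xi\cdot ix$ has minimum $-\frac12$ and mean zero on $K$. For small $\eps$, the mean of $\cL$ is thus at least $M/4$.

The flow \eqref{eq:ray} preserves the measure $dr\,d\tau$ on $\R^3\times S^2$, and the flux of this measure through the entrance plane is $dx\,d\xi$. Distinct transmitted rays are disjoint in $\R^3\times S^2$, and none passes through the same state twice. Since $|K|=\pi^2/4$, we obtain
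\[
 \frac{\pi^2M}{16}\le\int_K\cL\,dx\,d\xi\le4\pi|\Omega|\,\delta^{-3}. \qedhere
\]
\end{proof}

\appendix

\section{Proofs of Lemmas \ref{lem:newton} and \ref{lem:runge}}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:newton}]
We have $|\nabla\cN f(r)|\le CA\int|r-r'|^{-2}\langle r'\rangle^{-4}dr'$. Splitting the integral at $|r-r'|=\jr/2$ gives the bound $CA\jr^{-2}$. For the higher derivatives we use the interior estimate
\[
 |\nabla h(r)|\le C\big(a^{-1}\sup|h|+a\sup|\Delta h|\big),
\]
where the suprema are taken over the ball of radius $a=\frac12\jr^{2/3}$ about $r$. The weight is comparable to $\jr$ on this ball. Applying the estimate to the components of $h=\partial^\alpha\nabla\cN f$, for which $\Delta h=-\partial^\alpha\nabla f$, proves the lemma by induction on $|\alpha|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:runge}]
By interior estimates it suffices to approximate in $L^2(Z)$ for each compact $Z\subset\cT$. Let $g\in L^2(\Omega)$ be supported in $Z$ and orthogonal to all $\eta_u$. Let $h\in H_0^1(\Omega)$ solve $-\Delta h=g$. Then $h$ is smooth up to $\Gamma_0$, and Green's formula gives
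\[
 0=\int_\Omega g\,\eta_u\,dr=-\int_{\Gamma_0}u\,\partial_nh\,d\varsigma\qquad\text{for all }u\in C_c^\infty(\Gamma_0).
\]
Thus the Cauchy data of $h$ vanish on $\Gamma_0$. The set $\Omega\setminus\cT$ is connected, because $\Omega$ and $\partial\cT$ are. By unique continuation, $h$ vanishes on the component of $\Omega\setminus Z$ that contains this set. Hence $h$ has compact support in $\cT$. For every $\eta$ that is harmonic in $\cT$ we conclude that $\int g\eta\,dr=-\int h\Delta\eta\,dr=0$. The Hahn-Banach theorem completes the proof.
\end{proof}

\end{document}
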